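# A Complete Criterion and a Dichotomy for Identification Invariance of Clustering Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging variables of a causal graph into one vertex can turn an identifiable causal effect into a nonidentifiable one. A clustering operation is universally identification invariant if this happens to no effect among the remaining variables. Nykänen, Tabell, Tikka and Karvanen gave three sufficient conditions for this property and left open the problem of finding necessary and sufficient ones. We give a complete graphical criterion for every cluster whose clustered graph is acyclic. We also introduce anchoring, a condition that can be checked in polynomial time and strictly generalizes all three earlier conditions. Anchoring depends only on the cluster and its attachment to the rest of the graph, which we call the interface, and it yields a dichotomy. If an interface is anchored, invariance holds in every graph with that interface. For every other fixed interface, deciding invariance is coNP-complete. We apply the results to examples from the literature.

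## 1. Introduction

Causal graphs often describe a system in more detail than a research question requires. Representing a group of variables by one vertex gives a smaller graph, but the discarded detail may be what made an effect identifiable. It is therefore useful to know exactly when clustering loses nothing.

One direction is well understood. If the clustered graph is acyclic, an effect that is identifiable in it is identifiable in the original graph (Anand et al., 2023). Tikka et al. (2023) studied the converse for transit clusters, and Tabell et al. (2026a) did so with multiple data sources. The work closest to ours is by Nykänen et al. (2026, Theorems 19, 21 and 23). They prove that clustering preserves the identifiability of all effects outside the cluster if the cluster is *plain*, *c-coherent* or *c-isolated*. Tabell et al. (2026b) subsequently developed an algorithm for finding clusters, whose invariance they certify with the same three conditions.

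These conditions are restrictive under confounding. As soon as one bidirected arc leaves the cluster, they require a single member of the cluster to be a child of all its parents. Nykänen et al. (2026, Section 6) pose as an open question the characterization of structural conditions that are both necessary and sufficient.

In this paper we answer the question with three results.

1. We characterize universal identification invariance in a given graph by three forcing rules (Theorem 10). The criterion can be evaluated in time exponential only in the size of the largest c-component of the *clustered* graph. When it fails, it returns an effect whose identifiability is lost.
2. We replace the three earlier conditions by one strictly weaker condition, anchoring, which can be checked in polynomial time (Theorem 11).
3. We show that for every fixed interface that is not anchored, deciding invariance is coNP-complete (Theorem 13). Hence anchoring is the weakest sufficient condition that depends only on the interface. The exponential cost of the complete criterion is unavoidable under the exponential time hypothesis.

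Section 2 fixes the notation, and Section 3 introduces anchored clusters. The main results are stated in Section 4 and applied in Section 5. Section 6 concludes. The proofs are in the appendices.

## 2. Notation and Definitions

We work in the setting of Nykänen et al. (2026). A causal graph is a directed acyclic graph $\mathcal G=(V\cup U,E)$ with observed vertices $V$ and unobserved vertices $U$. Each $u\in U$ has no parents and exactly two children $v,v'$, and we identify it with the *arc* $v\leftrightarrow v'$. Parallel arcs are allowed. The set $\mathrm{Pa}_{\mathcal G}(X)$ consists of $X$ and its parents. Identifiability always means identifiability from a positive joint distribution $p(x_V)$.

A nonempty set $X\subseteq V$ is *c-connected* if the arcs with both ends in $X$ connect it. The *c-components* of a set are its maximal c-connected subsets. A vertex *reaches $Y$ inside $X$* if it has a directed path to $Y$, possibly of length zero, with all vertices in $X$. For disjoint $A,B\subseteq V$, let $D_{\mathcal G}(A,B)$ be the set of vertices that reach $A$ inside $V\setminus B$.

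We describe hedges by their vertex sets, following Akbari et al. (2022).

**Definition 1 (Hedge).** A *hedge* is a pair $(S,H)$ of c-connected sets such that $S\subseteq H$ and every vertex of $H$ reaches $S$ inside $H$. It is a hedge *for* $p(x_A\mid \mathrm{do}(x_B))$ if $S\subseteq D_{\mathcal G}(A,B)$ and $H\cap B\ne\emptyset$.

**Proposition 2 (Shpitser and Pearl, 2006; Shpitser, 2023, Proposition 1).** *A causal effect is identifiable in $\mathcal G$ if and only if there is no hedge for it in $\mathcal G$.*

The cited result is stated with two nested c-forests that share a root set. Their vertex sets satisfy Definition 1. Conversely, from $(S,H)$ one obtains such c-forests, with root set $S$, by keeping the arcs and the first edge of a shortest directed path to $S$ inside $H$ from each vertex of $H\setminus S$.

The simplest nontrivial hedge is $(\{v'\},\{v,v'\})$, formed by a *bow* from $v$ to $v'$, that is, by the two edges $v\to v'$ and $v\leftrightarrow v'$.

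For a c-connected set $S$, let $\langle S\rangle_{\mathcal G}$ be the union of all $H$ such that $(S,H)$ is a hedge. This is the *hedge hull* of Akbari et al. (2022), and $(S,\langle S\rangle_{\mathcal G})$ is itself a hedge. Their algorithm computes the hull in polynomial time. It starts from $V$ and alternately restricts the current set to its c-component containing $S$ and to the vertices that reach $S$ inside it.

We call $X\subseteq V$ *closed* if $H\subseteq X$ for every hedge $(S,H)$ with $S\subseteq X$.

**Lemma 3.** *A set is closed if and only if it contains the hull of each of its c-components. The effect $p(x_A\mid\mathrm{do}(x_B))$ is identifiable in $\mathcal G$ if and only if $D_{\mathcal G}(A,B)$ is closed.*

## 3. Anchored Clusters in Causal Graphs

Let $T\subset V$ be nonempty, and write $W=V\setminus T$.

**Definition 4 (Clustering and invariance; Nykänen et al., 2026).** The *clustered graph* $\mathcal G'$ is obtained by contracting $T$ to one vertex $t$ and deleting the directed edges and arcs within $T$. The clustering is *universally identification invariant* if, for all disjoint $A,B\subseteq W$, the effect $p(x_A\mid\mathrm{do}(x_B))$ is identifiable in both of $\mathcal G$ and $\mathcal G'$ or in neither.

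We assume throughout that $\mathcal G'$ is acyclic, and we use the following notation:

- $P$ and $C$ are the sets of parents and children of $T$ in $W$. They are disjoint by acyclicity.
- $L$ is the set of unobserved vertices with exactly one child in $T$.
- For $c\in C$, the set $T_c$ consists of the vertices of $T$ that reach $c$ inside $T\cup\{c\}$.
- A vertex of $P\cup C$ is *linked* if it lies in the c-component of $t$ in $\mathcal G'$.
- $J$ consists of $L$ and the linked members of $P$. If $L=\emptyset$, then $J=\emptyset$.

In this notation the earlier conditions are as follows. A cluster is *coherent* if every member of $P\cup L$ has a child in $T_c$ for every $c\in C$. A coherent cluster is *plain* if $L=\emptyset$. The other two conditions require coherence and a vertex $t^*\in T$ that is a child of every member of $P\cup L$. Such a cluster is *c-coherent* if for each $c\in C$ there is a directed path from $t^*$ to $c$ whose vertices other than $c$ form a c-connected subset of $T$. It is *c-isolated* if no bidirected path joins $T$ to a descendant of $T$ in $W$.

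**Definition 5 (Interface).** The *interface* of $T$ consists of $T$ with its internal directed edges and arcs, the sets $P$, $L$ and $C$, the edges between these sets and $T$, and the set of linked vertices. A *realization* of an interface is any causal graph in which $T$ has that interface and the clustered graph is acyclic.

Realizations may differ in their other vertices, in the edges within $W$, and in the second children of the members of $L$.

**Definition 6 (Anchoring).** An *anchor* for $c\in C$ is a c-connected set $K\subseteq T_c$ such that, if $c$ is linked, every vertex of $K$ reaches $c$ inside $K\cup\{c\}$. The cluster $T$, or its interface, is *anchored* if the following hold for every $c\in C$:

- **(A1)** Every member of $P$ has a child in $T_c$.
- **(A2)** If $|J|\ge2$, some anchor for $c$ contains a child of every member of $J$.

An anchor takes over the role of $t^*$. It may have many vertices, it may depend on $c$, and it need not receive edges from observed parents that are not linked.

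**Lemma 7.**

- (i) *Every plain, c-coherent or c-isolated cluster is anchored. For these clusters, the anchor in (A2) exists whenever $J\neq\emptyset$.*
- (ii) *Anchoring can be decided in $O(|V|^2(|V|+|E|))$ time.*
- (iii) *If (A2) fails for $c$, there are $u\in L$ and $w\in J\setminus\{u\}$ such that no anchor for $c$ contains both a child of $u$ and a child of $w$.*

The next lemma compares an effect in the two graphs. Part (i) is known (Anand et al., 2023), and part (iii) was shown for coherent clusters by Nykänen et al. (2026). Whenever an effect is fixed, we write $D=D_{\mathcal G}(A,B)$ and $D'=D_{\mathcal G'}(A,B)$.

**Lemma 8.** *Consider an effect $p(x_A\mid\mathrm{do}(x_B))$ with $A,B\subseteq W$.*

- (i) *If it is identifiable in $\mathcal G'$, it is identifiable in $\mathcal G$.*
- (ii) *If $t\in D'$, then $D\cap C\ne\emptyset$. If $v\in (D'\cap W)\setminus D$, then $t\in D'$ and $v$ has a directed path to $t$ in $\mathcal G'$ that avoids $B$.*
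- (iii) *If (A1) holds for all $c\in C$, then $D\cap W=D'\cap W$, and every hedge for the effect in $\mathcal G'$ that does not contain $t$ is a hedge for it in $\mathcal G$.*

## 4. Characterization of Identification Invariance

We begin with a criterion for an arbitrary cluster in a given graph. The idea is to fix a hedge of $\mathcal G'$ and a vertex $b$ in it on which we intend to intervene. We then collect the vertices that must belong to $D$ if the effect is to be identifiable in $\mathcal G$ while this hedge obstructs it in $\mathcal G'$. The attempt fails exactly when $b$ itself is collected.

**Definition 9 (Probe and forced set).** A *probe* is a triple $(S',b,Z)$, where $S'$ is c-connected in $\mathcal G'$, $b\in (W\cap\langle S'\rangle_{\mathcal G'})\setminus S'$, and either $Z=\{c\}$ for some $c\in C$, or $Z=S'\subseteq W$. For $X\subseteq V$, put
$$N(X)=\{b\}\cup(\mathrm{Pa}_{\mathcal G}(X)\cap W).$$
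The *forced set* of the probe is obtained from $X=Z$ by applying the following rules until nothing changes:

- **(F1)** Add any vertex of $T$ that has a child in $X$.
- **(F2)** Add $\langle S\rangle_{\mathcal G}$ for any c-connected $S\subseteq X$.
- **(F3)** Add $s\in S'\cap W$ if no directed path from $s$ to $t$ in $\mathcal G'$ avoids $N(X)$.

A rule that applies to $X$ also applies to every superset of $X$. The forced set is therefore the least superset of $Z$ that is stable under the rules.

**Theorem 10 (Complete criterion).** *The clustering of $T$ is universally identification invariant if and only if the forced set of every probe $(S',b,Z)$ contains $b$.*

*If a forced set $X$ omits $b$, then the effect with $A=X\cap W$ and $B=N(X)\setminus X$ is identifiable in $\mathcal G$ but not in $\mathcal G'$.*

*The criterion can be evaluated in time $2^k(|V|+|E|)^{O(1)}$, where $k$ is the size of the largest c-component of $\mathcal G'$. If (A1) holds for all $c\in C$, one may take $k$ to be the size of the c-component of $t$.*

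The whole cluster counts as one vertex in $k$. For anchored clusters, no probe needs to be examined.

**Theorem 11.** *The clustering of an anchored set is universally identification invariant.*

By Lemma 7(i), this contains Theorems 19, 21 and 23 of Nykänen et al. (2026), and Section 5 shows that the extension is strict. The proof builds on their technique of substituting cluster vertices for $t$ in a hedge. It also covers effects that involve the cluster.

**Corollary 12.** *Suppose that $T$ is anchored, that $C\ne\emptyset$, and that the anchors in (A2) also exist if $|J|=1$. Then the clustering is also identification invariant for every effect with $T\subseteq A$ or $T\subseteq B$, where $t$ replaces $T$ in $\mathcal G'$. In particular, this holds for every plain, c-coherent or c-isolated cluster that has a child.*

We next show that anchoring marks the exact limit of what the interface can guarantee. For an interface $I$, let $\mathrm{INV}(I)$ be the problem of deciding, for a given realization of $I$, whether the clustering of $T$ is universally identification invariant.

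**Theorem 13 (Dichotomy).** *Fix an interface $I$.*

- (i) *If $I$ is anchored, the clustering is universally identification invariant in every realization.*
- (ii) *If $I$ is not anchored, invariance fails in some realization, and $\mathrm{INV}(I)$ is coNP-complete. Under the exponential time hypothesis, $\mathrm{INV}(I)$ cannot be solved in time $2^{o(|V|)}(|V|+|E|)^{O(1)}$.*

In particular, every sufficient condition that depends only on the interface implies anchoring. This conclusion needs no complexity assumption.

Part (ii) applies to very small clusters. Let $T=\{t_1,t_2\}$ have the edges $t_1\to t_2\to c$, where $c$ is linked, and let two arcs join $t_1$ to $W$. This is a transit cluster, and its only anchor is $\{t_2\}$. Deciding invariance is thus coNP-complete already for transit clusters with two vertices.

## 5. Demonstration

We revisit three graphs from Nykänen et al. (2026), keeping their vertex names.

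**Sleep medication use (their Figure 5).** Let $T=\{a,c,\ell,s,n_1,n_2,n_3\}$. The directed edges are
$$d\to e,s,c,\ell;\qquad e\to p,n_2,n_3;\qquad p\to n_1,n_2;\qquad \ell\to c;\qquad s,n_2,n_3\to a,$$
together with an edge from each member of $T$ to $m$. The arcs are
$$e\leftrightarrow d\leftrightarrow s\leftrightarrow n_2,\qquad n_1\leftrightarrow n_2\leftrightarrow n_3,\qquad s\leftrightarrow c,\qquad m\leftrightarrow p.$$

None of the earlier conditions applies to $T$. The arc $d\leftrightarrow s$ excludes plainness and forces $t^*=s$, but $e$ is not a parent of $s$.

The only child $m$ is not linked, and $T_m=T$. The set $J$ consists of $d$, $e$ and the arc $d\leftrightarrow s$, and the anchor $\{s,n_2\}$ contains a child of each. Theorem 11 gives invariance in one step.

The original analysis reaches this clustering in three steps, starting with $T_1=\{a,n_1,n_2,n_3\}$. In the graph as drawn there, that first step is not universally invariant. The effect $p(x_m\mid\mathrm{do}(x_s))$ is identifiable because no child of $s$ lies in the c-component of $s$, but clustering $T_1$ creates a bow from $s$ to a parent of $m$. Theorem 11 shows that the final conclusion of that analysis holds nevertheless.

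**An invariant cluster that is not anchored (their Figure 4b).** Here $T=\{t_1,\dots,t_4\}$, and the edges are
$$b_1\to t_1;\qquad b_2\to t_1,t_2;\qquad t_2\to t_1,t_4;\qquad t_1\to t_3\to t_4\to a_2;\qquad t_3\to a_1;$$
$$b_1\leftrightarrow t_1\leftrightarrow a_1,\qquad t_1\leftrightarrow t_3\leftrightarrow t_4,\qquad t_2\leftrightarrow a_2.$$
Condition (A2) fails because no c-connected subset of $T$ contains both $t_1$ and $t_2$. Every probe has $b=b_1$, the only vertex of $W$ with both a child and an arc. Its set $Z$ is $\{a_1\}$ or $\{a_2\}$. Repeated use of (F1) adds $t_1$, and (F2) then adds $b_1$. Theorem 10 proves invariance.

**A cluster that is not invariant (their Figure 4a).** Here $T=\{t_1,t_2\}$, and the edges are
$$b_2\to b_1\to t_1\to a_1\to a_2,\qquad b_2\to t_2\to a_2,\qquad b_1\leftrightarrow b_2\leftrightarrow a_2,\qquad t_1\leftrightarrow t_2.$$
This clustering is presented there as invariant. However, the probe $(\{b_1\},b_2,\{a_2\})$ has the forced set $\{a_2,t_2\}$. By Theorem 10, the identifiability of $p(x_{a_2}\mid\mathrm{do}(x_{a_1},x_{b_2}))$ is lost.

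## 6. Discussion

We characterized universal identification invariance at two levels. For a given graph, the forcing criterion is necessary and sufficient. For a guarantee over all graphs with a given interface, anchoring is necessary and sufficient.

Anchoring is not necessary in an individual graph, as the second example shows. By Theorem 13, no condition that can be checked in polynomial time closes this gap unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, neither does any condition that is certified by exhibiting polynomially many vertices, paths or subgraphs with efficiently checkable properties.

In practice, anchoring can replace the three tests that Tabell et al. (2026b) apply to candidate clusters, and Theorem 10 can settle the remaining candidates when the c-components are small. Cyclic clustered graphs and identification from several data sources are outside the scope of our results.

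## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 3.** A closed set contains the hulls of its c-components by definition. Conversely, let $(S,H)$ be a hedge with $S\subseteq X$, and let $S_1$ be the c-component of $X$ containing $S$. Then $(S_1,S_1\cup H)$ is a hedge, so $H\subseteq\langle S_1\rangle_{\mathcal G}$. This proves the first claim.

Let $D=D_{\mathcal G}(A,B)$. If $D$ is closed, no hedge with $S\subseteq D$ meets $B$, because $D\cap B=\emptyset$. If $D$ is not closed, there are a hedge $(S,H)$ with $S\subseteq D$ and a vertex $v\in H\setminus D$. A directed path from $v$ to $S$ inside $H$ must meet $B$, since otherwise $v\in D$. Thus $(S,H)$ is a hedge for the effect. Proposition 2 gives the second claim. ∎

**Proof of Lemma 7.** (i) Coherence implies (A1). A plain cluster has $J=\emptyset$. For a c-coherent cluster, the path from $t^*$ to $c$, with $c$ removed, is an anchor containing $t^*$.

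Suppose that $T$ is c-isolated and $J\ne\emptyset$. Then there is some $u\in L$, and its only child in $T$ is $t^*$. Coherence gives $t^*\in T_c$ for all $c\in C$. No child is linked, so $\{t^*\}$ is an anchor for every child.

(ii) and (iii) The linked vertices, each set $T_c$, and condition (A1) for a given $c$ are obtained by graph searches. If $|J|\ge2$, fix $u\in L$ and let $q$ be its child in $T$. Any anchor that satisfies (A2) contains $q$. A union of anchors for $c$ that contain $q$ is again an anchor for $c$. This proves (iii): if each $w\in J\setminus\{u\}$ had a child in such an anchor, their union would satisfy (A2).

It also shows that (A2) need only be tested on the largest anchor containing $q$. If $c$ is not linked, this is the c-component of $T_c$ containing $q$, provided that $q\in T_c$. If $c$ is linked, start from $K=T$. Alternately restrict $K$ to the vertices that reach $c$ inside $K\cup\{c\}$ and to its c-component containing $q$. Every anchor containing $q$ remains a subset of $K$. Hence either $q$ is deleted and no such anchor exists, or the process stabilizes at the largest one. This takes $O(|T|)$ graph searches for each child. ∎

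**Proof of Lemma 8.** Let $\pi$ map $T$ to $t$ and fix $W$. It maps c-connected sets to c-connected sets. After consecutive repetitions are removed, it also maps directed paths to directed paths. Thus $\pi(D)\subseteq D'$, and the image of a hedge for the effect in $\mathcal G$ is a hedge for it in $\mathcal G'$. This proves (i).

A directed path in $\mathcal G'$ that avoids $t$ is a path in $\mathcal G$. If $t\in D'$, the vertex after $t$ on a path to $A$ avoiding $B$ therefore belongs to $D\cap C$. If $v\in(D'\cap W)\setminus D$, a path from $v$ to $A$ in $\mathcal G'$ avoiding $B$ must visit $t$. This proves (ii).

Under (A1), a subpath $v\to t\to c$ can be replaced by a directed path from $v$ to $c$ through $T$, and $T$ is disjoint from $B$. Hence $D'\cap W\subseteq D$. The two graphs have the same directed edges and arcs within $W$, so (iii) follows. ∎

## Appendix B. Proofs for Section 4

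### B.1 Proof of Theorem 10

*Necessity.* Suppose that the forced set $X$ of $(S',b,Z)$ omits $b$. Put $A=X\cap W$ and $B=N(X)\setminus X$. These are disjoint subsets of $W$, and $b\in B$.

At every stage of the construction, each vertex of the current set reaches $W$ inside the current set. This is true for $Z\subseteq W$, and each rule preserves it. Hence $X\subseteq D$. By (F1), every observed parent of $X$ outside $X$ lies in $W$, and therefore in $B$. Hence $D=X$. This set is closed by (F2), so the effect is identifiable in $\mathcal G$ by Lemma 3.

We next show that $S'\subseteq D'$. If $Z=S'$, then $S'\subseteq A$. If $Z=\{c\}$, then $t\to c\in A$ gives $t\in D'$. By (F3), each $s\in S'\cap W$ either belongs to $A$ or has a directed path to $t$ avoiding $N(X)\supseteq B$. Thus $S'\subseteq D'$ in both cases. Since $b\in\langle S'\rangle_{\mathcal G'}$, the pair $(S',\langle S'\rangle_{\mathcal G'})$ is a hedge for the effect in $\mathcal G'$.

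*Sufficiency.* Suppose that invariance fails. By Lemma 8(i), some effect is identifiable in $\mathcal G$ and has a hedge $(S',H')$ in $\mathcal G'$. Choose $b\in H'\cap B$. If $D$ contains some $c\in C$, let $Z=\{c\}$. Otherwise Lemma 8(ii) gives $S'\subseteq D\cap W$, and we let $Z=S'$. In either case $(S',b,Z)$ is a probe with $Z\subseteq D$.

The set $D$ is stable under (F1) because $T\cap B=\emptyset$, and under (F2) by Lemma 3. For (F3), let $s\in(S'\cap W)\setminus D$. By Lemma 8(ii), there is a directed path from $s$ to $t$ that avoids $B$, and hence $b$. Suppose that it contains a vertex $v\in\mathrm{Pa}_{\mathcal G}(D)\cap W$. Then $v\in D$ because $v\notin B$, and the segment from $s$ to $v$ gives $s\in D$, a contradiction. So the path avoids $N(D)$, and (F3) does not add $s$.

The forced set is therefore contained in $D$, and it omits $b$.

*Running time.* There are at most $|V|2^k$ choices of $S'$ and polynomially many choices of $b$ and $Z$. By Lemma 3, rule (F2) need only be applied to the c-components of the current set, so each forced set is computed in polynomial time.

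If a probe fails, the first part of the proof produces an effect that is identifiable in $\mathcal G$ and has the hedge $(S',\langle S'\rangle_{\mathcal G'})$ in $\mathcal G'$. Under (A1), this hedge contains $t$ by Lemma 8(iii). Only subsets $S'$ of the c-component of $t$ then need to be examined. ∎

### B.2 Proofs of Theorem 11 and Corollary 12

**Proof of Theorem 11.** Let $(S',H')$ be a hedge in $\mathcal G'$ for an effect with $A,B\subseteq W$. By Lemma 8(i), it suffices to find a hedge for the effect in $\mathcal G$. By Lemma 8(iii), we may assume that $t\in H'$. Since $H'$ meets $B$ and $S'$ does not, $|H'|\ge2$. Hence $L\ne\emptyset$, and all parents and children of $t$ in $H'$ are linked.

Suppose first that $|J|=1$. Then $t$ has exactly one arc and no parent in $H'$. Directed paths inside $H'$ that start at other vertices avoid $t$, and in particular $S'\ne\{t\}$. Deleting $t$ preserves the c-connectedness of both sets. Thus $(S'\setminus\{t\},H'\setminus\{t\})$ is a hedge for the effect, and Lemma 8(iii) applies.

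Now let $|J|\ge2$. If $t\in S'$, choose $c\in C\cap D$ by Lemma 8(ii). If $t\notin S'$, let $c$ be the successor of $t$ on a directed path to $S'$ inside $H'$. Let $K$ be an anchor for $c$ as in (A2). Obtain $S$ and $H$ from $S'$ and $H'$ by replacing $t$, where present, with $K$.

Every arc at $t$ corresponds to an arc with an end in $K$, and $K$ is c-connected. Hence $S$ and $H$ are c-connected. Moreover, $S\subseteq H$, the set $H$ meets $B$, and every parent of $t$ in $H'$ has a child in $K$. It remains to verify that $S\subseteq D$ and that every vertex of $H$ reaches $S$ inside $H$.

- If $t\in S'$, then $K\subseteq T_c\subseteq D$, so $S\subseteq D$ by Lemma 8(iii). A directed path inside $H'$ from $H'\cap W$ to $S'$, stopped at its first vertex in $S'$, either avoids $t$ or ends at $t$. In the latter case, its last edge can be redirected into $K\subseteq S$.
- If $t\notin S'$, then $S=S'\subseteq D$ by Lemma 8(iii). The child $c$ is linked, so every vertex of $K$ reaches $c$ inside $K\cup\{c\}$. Also, $c$ reaches $S$ inside $H'\cap W$. Any other vertex of $H$ either reaches $S$ inside $H'\cap W$ or reaches a parent of $t$ there. In the latter case it continues through $K$.

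Thus $(S,H)$ is a hedge for the effect in $\mathcal G$. ∎

**Proof of Corollary 12.** Let $T\subseteq A$ or $T\subseteq B$, and define $D'$ using $\pi(A)$ and $\pi(B)$. The proof of Lemma 8(i) is unchanged. A directed path in $\mathcal G'$ that avoids $\pi(B)$ and stops at its first vertex in $\pi(A)$ can contain $t$ only as its last vertex, in which case $T\subseteq A$. Hence $D\cap W=D'\cap W$, and hedges without $t$ transfer to $\mathcal G$.

If a hedge for the effect contains $t$, then $J\neq\emptyset$, so the required anchors exist. The substitution above applies with two changes. If $t\in S'$, then $T\subseteq A\subseteq D$, and any $c\in C$ may be used. If $t\in\pi(B)$, then $H$ meets $B$ in $K$. The last assertion follows from Lemma 7(i). ∎

### B.3 Proof of Theorem 13

Part (i) is Theorem 11, since anchoring depends only on the interface. The problem $\mathrm{INV}(I)$ is in coNP because a pair $(A,B)$ that violates invariance can be verified in polynomial time by Lemma 3.

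Let $I$ be an interface that is not anchored, and let $\varphi$ be a 3-CNF formula with $n$ variables and $m$ clauses. We construct a realization of $I$ in which invariance fails if and only if $\varphi$ is satisfiable. The layered encoding of $\varphi$ is the standard one for paths with forbidden pairs (Gabow et al., 1976; see also Kováč, 2013). Our task is to enforce the forbidden pairs by hedges and to prevent the interface from causing any other failure of invariance.

We repeatedly use two facts about a hedge $(S,H)$ with $S\neq H$. Every vertex of $H\setminus S$ has a child in $H$, and every vertex of $H$ has an arc to another vertex of $H$.

**The formula.** Create a sequence of layers of new vertices:

1. a layer $\{y\}$;
2. for each variable, a layer of two vertices labelled by its two literals;
3. for each clause, a layer with one vertex for each of its literals, labelled by that literal;
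4. a layer $\{z\}$.

Join all pairs of vertices in consecutive layers by arcs, and let $\Lambda$ be the union of the layers. These vertices will have no children.

A *conflict* is a pair $(\alpha,\beta)$ with complementary labels, where $\alpha$ is in a variable layer and $\beta$ is in a clause layer. A c-connected subset of $\Lambda$ containing $y$ and $z$ meets every layer, and a choice of one vertex from each layer is c-connected. Hence:

> $(*)$ The formula $\varphi$ is satisfiable if and only if some c-connected subset of $\Lambda$ contains $y$ and $z$ and no conflict.

For each conflict $(\alpha,\beta)$, add a *guard* $g$ with $g\to\alpha$ and $g\leftrightarrow\beta$. We write $(\alpha_g,\beta_g)$ for its conflict and $\Gamma$ for the set of guards. Add a vertex $e$ with $e\to g$ for all $g\in\Gamma$ and $e\leftrightarrow v$ for all $v\in\Lambda$.

**The interface.** Add the vertices and edges of $I$. If (A1) fails for some child, choose $c\in C$ and $w\in P$ such that $w$ has no child in $T_c$. This is Case 1. Otherwise (A1) holds for all children, and we choose $c,u,w$ by Lemma 7(iii). This gives Cases 2–5.

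The table lists further edges, as they appear in $\mathcal G'$, and defines a set $M$. A label $u$ or $w$ on an arc means that the arc is formed by giving that member of $L$ its second child. Unlabelled arcs are new.

| Case | Situation | Vertices | Edges | $M$ |
|---|---|---|---|---|
| 1 | (A1) fails | new $r,b$ | $r\to w$, $\;y\leftrightarrow r\leftrightarrow b\to z$ | $\{r,b\}$ |
| 2 | $w\in L$, $c$ not linked | new $b$ | $y\overset{u}{\leftrightarrow}t\overset{w}{\leftrightarrow}b\to z$ | $\{b\}$ |
| 3 | $w\in L$, $c$ linked | put $b=c$ | $y\overset{u}{\leftrightarrow}t\overset{w}{\leftrightarrow}b\to z$ | $\{b\}$ |
| 4 | $w\in P$, $c$ not linked | none | $y\overset{u}{\leftrightarrow}t$, $\;z\leftrightarrow w$ | $\{w\}$ |
| 5 | $w\in P$, $c$ linked | none | $y\overset{u}{\leftrightarrow}t$, $\;z\leftrightarrow w\leftrightarrow c\to z$ | $\{w,c\}$ |

In Cases 4 and 5, the vertex $w$ is linked because $w\in J$.

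In Case 1, let $h$ be a new vertex with no children. In Cases 2–5, let $h=e$. Give every remaining member of $L$ the second child $h$. Finally, add a bow to $h$ from each vertex that $I$ declares linked, and a bow to $e$ from each vertex of $M$ that does not yet have one. Call the resulting graph $\mathcal G$.

Directed edges between observed vertices of $\mathcal G'$ respect the order $r,P,t,C,b,h,e,\Gamma,\Lambda$, with absent and repeated entries omitted. Thus $\mathcal G'$ and $\mathcal G$ are acyclic. The vertices declared linked are joined to $t$ by bidirected paths through $h$; in Case 1, this uses that $L\ne\emptyset$ whenever such vertices exist. The other members of $P\cup C$ have no arcs. Hence $\mathcal G$ realizes $I$. For fixed $I$, it has $O(n+m)$ vertices and edges.

**If $\varphi$ is satisfiable, invariance fails.** Let $Q\subseteq\Lambda$ be a set as in $(*)$, and define $A$ by the following table. Put $B=W\setminus A$, except that in Case 1 we put $B=W\setminus(A\cup\{r,w\})$.

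| Case | $A$ | $D$ | $S'$ | $H'\setminus S'$ |
|---|---|---|---|---|
| 1 | $Q\cup\{c\}$ | $A\cup T_c$ | $Q\cup\{r\}$ | $\{b\}$ |
| 2 | $Q\cup\{c\}$ | $A\cup T_c$ | $Q\cup\{t\}$ | $\{b\}$ |
| 3 | $Q$ | $Q$ | $Q$ | $\{t,c\}$ |
| 4 | $Q\cup\{c\}$ | $A\cup T_c$ | $Q\cup\{t\}$ | $\{w\}$ |
| 5 | $Q$ | $Q$ | $Q$ | $\{t,w,c\}$ |

The column for $D$ follows from the definition. In Case 1, the vertices $r$ and $w$ are not in $D$, because $w$ has no child in $T_c$ and $\{e,h\}\cup(C\setminus\{c\})\subseteq B$. In contrast, $r\in D'$ through the path $r\to w\to t\to c$. In every row, the edges of the first table and of the interface make $(S',H')$ a hedge for the effect in $\mathcal G'$.

We prove that $D$ is closed in $\mathcal G$. Let $(S,H)$ be a hedge with $S\subseteq D$ and $S\ne H$. Childless vertices of $H$ belong to $S$. Hence $H\cap\Lambda\subseteq Q$, and in Case 1 also $h\notin H$. A guard $g\in H$ would lie outside $S$, forcing $\alpha_g,\beta_g\in Q$, which is impossible. So $H$ contains no guard, and consequently $e\notin H$. Since every vertex of $H$ has an arc within $H$,
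$$H\subseteq Q\cup M\cup T.$$

Put $K=H\cap T$. There are two possibilities.

- In Cases 1, 2 and 4, the set $H$ contains no member of $C$. Every vertex of $K$ thus reaches $S\cap T\subseteq T_c$ inside $K$, and $K\subseteq T_c$.
- In Cases 3 and 5, we have $S\subseteq Q$ and $H\cap C\subseteq\{c\}$. Every vertex of $K$ thus reaches $c$ inside $K\cup\{c\}$, and $K=\emptyset$ unless $c\in H$.

It follows that $H\subseteq D$ once we know that $H\cap M=\emptyset$. It also follows that in Cases 2–5, the set $K$ is an anchor for $c$ whenever it is c-connected. We now show that $H\cap M=\emptyset$, using that $M\cap S=\emptyset$.

*Case 1.* The vertex $r$ has no child in $H$, so $r\notin H$. Then $b$ has no arc to $H$, so $b\notin H$.

*Cases 2 and 3.* Suppose that $b\in H$. Then $z\in H$. A bidirected path from $b$ to $z$ inside $H$ enters $K$ by the arc $w$ and leaves it by the arc $u$. The children of $u$ and $w$ in $T$ therefore lie in one c-component of $K$. No other arc within $H$ leaves $K$, so $K$ has no other c-component. Thus $K$ is an anchor containing children of both $u$ and $w$, contrary to their choice.

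*Cases 4 and 5.* Suppose that $w\in H$. Then $w$ has a child in $K$. The only arc within $H$ that can leave $K$ is $u$. Hence $K$ is c-connected and contains a child of $u$, which gives the same contradiction. So $w\notin H$. In Case 5, the vertex $c$ then has no arc to $H$, and $c\notin H$.

Thus $D$ is closed, and the effect is identifiable in $\mathcal G$ but not in $\mathcal G'$.

**If invariance fails, $\varphi$ is satisfiable.** By Lemma 8(i), some effect is identifiable in $\mathcal G$ and has a hedge $(S',H')$ in $\mathcal G'$. Its set $D$ is closed. Choose $v\in H'\cap B$, so that $v\notin D\cup S'\cup\{t\}$.

No vertex of $\Lambda\cup\Gamma\cup\{e,h\}$ is an ancestor of $t$. By Lemma 8(ii), those that belong to $S'$ also belong to $D$. Since the vertices of $\Lambda$ are childless,
$$R:=H'\cap\Lambda=S'\cap\Lambda\subseteq D.$$

*Step 1: $H'$ lies in the c-component of $e$.* Another c-component of $\mathcal G'$ with more than one vertex can exist only in Case 1. It is a star with center $h$, whose leaves are $t$ and the linked vertices. If $H'$ were contained in it, the childless vertex $h$ would belong to $S'$, and hence to $D$. The bow from $v$ to $h$ would then give $v\in D$, a contradiction.

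*Step 2: $e\notin D$.* Suppose that $e\in D$. Then every vertex with a bow to $e$ lies in $D$. Since also $R\subseteq D$, Step 1 shows that $v$ is a guard $g$. As $g\in H'\setminus S'$, both $\alpha_g$ and $\beta_g$ lie in $R$. The hedge
$$(\{\alpha_g,e,\beta_g\},\ \{\alpha_g,e,\beta_g,g\})$$
of $\mathcal G$ now gives $v\in D$, a contradiction. Thus $e\notin D$, and consequently $e\notin S'$.

*Step 3: $R$ is empty or c-connected, and it contains no conflict.* Delete $\Lambda\cup\{e\}$ from $\mathcal G'$. By construction, each c-component of the remainder has arcs to at most one vertex of $\Lambda$. A bidirected path between two vertices of $\Lambda$ that avoids $e$ therefore stays in $\Lambda$. Applying this inside $S'$ proves the first assertion. If $R$ contained the conflict of a guard $g$, then $(R,R\cup\{g,e\})$ would be a hedge in $\mathcal G$, contradicting Step 2.

*Step 4: $H'\subseteq\Lambda\cup M\cup\{t\}$.* Suppose that a guard $g$ lies in $H'$. Then $\beta_g\in R$. If $g\notin S'$, also $\alpha_g\in R$, contradicting Step 3. If $g\in S'$, then $g\in D$, and the hedge $(\{g,\beta_g\},\{g,\beta_g,e\})$ contradicts Step 2.

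So $H'$ contains no guard. The vertex $e$ lies outside $S'$ and has only guards as children, so $e\notin H'$. The remaining vertices of its c-component outside $\Lambda\cup M\cup\{t\}$ have arcs only to $e$. This proves the inclusion, and in particular $v\in M$.

*Step 5: $y,z\in R$.* In Cases 1–3 we have $v=b$, because in Case 1 the vertex $r$ has no child in $H'$. The only possible child of $b$ in $H'$ is $z$, so $z\in H'$. Every bidirected path from $b$ to $z$ that avoids $e$ visits $y$, so $y\in H'$.

In Cases 4 and 5, condition (A1) holds, and Lemma 8(iii) gives $t\in H'$. Every bidirected path from $v\in M$ to $t$ that avoids $e$ visits both $z$ and $y$.

By Steps 3 and 5 and $(*)$, the formula $\varphi$ is satisfiable.

**Conclusion.** Any satisfiable formula yields a realization in which invariance fails. The construction is a polynomial-time reduction from 3-CNF unsatisfiability to $\mathrm{INV}(I)$, which proves coNP-hardness. Under the exponential time hypothesis, 3-SAT has no algorithm running in time $2^{o(n+m)}$ (Impagliazzo et al., 2001). Since $\mathcal G$ has size $O(n+m)$, the time bound follows. ∎
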